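# Exact Rates of Noise Regularization for Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a conditional density model on randomly perturbed data amounts to projecting a kernel density estimate onto the model. Can the result converge faster than *both* the kernel estimate and plain maximum likelihood? We show that it can, and determine when. For models with the entropy of $s$-smooth functions in dimension $d>2s$, we bound the risk in terms of the sample size $n$, the noise intensity and the number of perturbed samples. On Besov balls we prove a matching lower bound in all three quantities. For $2<s<4$, tuned noise has Kullback–Leibler risk of order $n^{-4/(d+8-2s)}$. This is polynomially below the kernel rate $n^{-4/(d+4)}$ and the likelihood rate $n^{-s/d}$. No additive noise distribution has a better rate, even if it is chosen from the data. For $s\ge4$, none improves on the rate without noise.

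## 1 Introduction

Flexible conditional density models over-fit when trained by maximum likelihood. Rothfuss et al. (2019) counter this with *noise regularization*, which perturbs inputs and responses during training. They interpret the method as a kernel density estimate (KDE) followed by a projection onto the model, and prove consistency. In their experiments it improves on kernel estimators as well as on models trained without noise. They suggest that it profits from the inductive biases of both.

We ask whether this effect can be strong enough to change the *rate of convergence*. There is reason for doubt. With much noise, the method inherits the smoothing bias of the KDE. With little noise, it inherits the over-fitting of the maximum likelihood estimator (MLE). Tuning might therefore only select the better of the two.

We find a range of smoothness in which tuning does more. The model controls the variance of a strongly undersmoothed KDE, while the noise removes the fine-scale fluctuations that the likelihood would fit. The resulting exponent is larger than that of either ingredient. The range ends at four derivatives, whatever the noise distribution. Our bounds also determine the optimal noise schedule, the number of perturbed samples needed, and which variables have to be perturbed.

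## 2 Background

**Conditional density estimation.** Let $z=(x,y)\in\mathbb T^{d_x}\times\mathbb T^{d_y}$, where $\mathbb T=\mathbb R/\mathbb Z$, $d_x\ge0$, $d_y\ge1$ and $d=d_x+d_y$. The torus removes boundary effects. We observe $n$ independent draws from a law $P$ with density $\rho(x)p(y|x)$, and denote their empirical measure by $P_n$. We write $\mu u=\int u\,d\mu$. The loss of a conditional density $f$ is $\mathrm{KL}(f)=P\log(p/f)$. If $\rho,p,f$ take values in $[1/A,A]$, then
$$\mathrm{KL}(f)\asymp\|f-p\|_2^2.\tag{1}$$
Constants implied by $\lesssim$ and $\asymp$ depend only on $d,s,A$ unless stated otherwise.

**Noise regularization.** A noise law $K$ defines the smoothed measure $\bar Q=K*P_n$. Let $\hat Q$ be the empirical measure of $r\ge n$ independent draws from $\bar Q$, with $\hat Q=\bar Q$ if $r=\infty$. Given a model $\mathcal F$, Algorithm 1 of Rothfuss et al. (2019) returns
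$$\hat f\in\arg\max_{f\in\mathcal F}\ \hat Q\log f.\tag{2}$$
The default noise is $K_h=\mathcal N(0,h^2I)$ modulo one, with $0\le h\le1$. The plain MLE is the case $h=0$, $r=\infty$.

**The two baseline rates.** For densities with two or more derivatives, the Gaussian KDE has worst-case mean integrated squared error of order $h^4+1/(nh^d)$, which is at best $n^{-4/(d+4)}$. The same order is classical for its conditional version (Hyndman et al., 1996; Li & Racine, 2007).

We measure the size of a model by its covering numbers in the supremum norm, and assume
$$\log\mathcal N(\delta,\mathcal F,\|\cdot\|_\infty)\le A\delta^{-d/s},\qquad0<\delta\le1.\tag{3}$$
For $s>d/2$, a well-specified MLE attains the rate $n^{-2s/(2s+d)}$, which is minimax for $s$-smooth densities. For $s<d/2$, the general guarantee is only $n^{-s/d}$ (Birgé & Massart, 1993). We study this high-capacity regime and assume $0<s<d/2$ throughout.

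## 3 Related work

We first review training with noise, and then the statistical results closest to ours.

**Training with noise.** Holmström & Koistinen (1992) prove consistency for regression, and Bishop (1995) relates noise to a derivative penalty. Ding et al. (2023) obtain near-minimax rates for randomly smoothed kernel regression with smoothness above $d/2$, using early stopping or weight decay. Gupta et al. (2022) improve finite-sample location estimation by smoothing both the data and the model.

**Projected kernel estimates.** Eggermont & LaRiccia (2000) show that projection onto monotone densities is a contraction, so the projected KDE inherits the error bounds of the KDE. In that setting, the MLE, the KDE and its projection share one pointwise rate for once-differentiable densities (van der Vaart & van der Laan, 2003). Closest in spirit are Battey & Liu (2013), who project an undersmoothed pilot estimate onto mixtures. Under a Donsker assumption, their criterion function can converge faster than the pilot. We know of no earlier result in which the risk of the projection beats both baseline rates.

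**Large models.** Birgé & Massart (1993) and Kur et al. (2024) exhibit models on which likelihood or least squares is suboptimal. Kur et al. (2023) show that, for least squares on convex models, the cause must be bias. Our lower bound follows this intuition. It also uses a gradient condition in the style of Lindsay (1983), and the idea of Korovkin (1960) of testing a positive operator on a few trigonometric functions. Our upper bound uses standard chaining. The benefit of smoothing for non-Donsker classes is known from Giné & Nickl (2008), and a term of the form $h^{s-d/2}/\sqrt n$ appears for adversarial losses in Liang (2021).

## 4 Rates of Noise Regularization

### 4.1 A model-agnostic bound

Define
$$\bar h=\max(h,n^{-1/d}),\qquad w_n(h)=\frac{\bar h^{\,s}}{\sqrt{n\bar h^{\,d}}}.$$
The numerator is the amplitude with which an $s$-smooth model can vary at scale $\bar h$. The remaining factor is the fluctuation of the KDE at that scale. Their product measures the likelihood that can be gained by over-fitting. All proofs are in the Appendix.

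**Theorem 1.** *Let $\mathcal F$ be a compact set of continuous conditional densities satisfying (3). Suppose that $\rho$, $p$ and all $f\in\mathcal F$ take values in $[1/A,A]$. With noise $K_h$ and $b=\|K_h*(\rho p)-\rho p\|_2$,*
$$\mathbb E\,\mathrm{KL}(\hat f)\le2\min_{f\in\mathcal F}\mathrm{KL}(f)+C\Big(b^2+w_n(h)+r^{-s/d}+n^{-2s/(2s+d)}\Big).$$

The model need not be convex, differentiable or well specified. If $\rho p$ has two square-integrable derivatives, then $b=O(h^2)$.

### 4.2 The exact risk

To compare methods, we need a model on which the bound is attained. Let $T_M$ be the real trigonometric polynomials with frequencies $|k|_\infty\le M$, and let $T_M^0$ consist of those with $\int u\,dy\equiv0$. Fix $\nu\in[1,2]$ and set
$$\|g\|_{\mathcal B}=\inf\Big\{\Big(\sum_{j\ge0}\big(2^{js}\|g_j\|_\infty\big)^\nu\Big)^{1/\nu}:\ g=\sum_{j\ge0}g_j,\ g_j\in T^0_{2^j}\Big\}.$$
This is a classical norm for the Besov space $B^s_{\infty,\nu}$ (Nikol'skii, 1975), restricted to functions with zero mean in $y$. Our model is
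$$\mathcal F_s=\{1+g:\|g\|_{\mathcal B}\le L\},\qquad L=(1-2^{-s})/2.$$
Its members are conditional densities with values in $[1/2,3/2]$. The *risk* of a procedure is $\sup_{p\in\mathcal F_s}\mathbb E\,\mathrm{KL}(\hat f)$ under the uniform design $\rho=1$.

**Theorem 2.** *For all $n\ge1$, $n\le r\le\infty$ and $0\le h\le1$, the estimator (2) on $\mathcal F_s$ with noise $K_h$ has risk*
$$\asymp\ h^{2\min(s,2)}+w_n(h)+r^{-s/d}.$$

Minimizing over $h$ and $r$ gives the rate $n^{-\gamma}$, where
$$\gamma=\begin{cases}2s/(2s+d),&s\le2,\\ 4/(d+8-2s),&2\le s\le4,\\ s/d,&s\ge4.\end{cases}\tag{4}$$
The middle exponent exceeds $4/(d+4)$ when $s>2$. It exceeds $s/d$ when $s<4$, because $4d-s(d+8-2s)=(4-s)(d-2s)$. For $s\le2$, the KDE is already minimax. Thus *noise regularization beats both of its ingredients exactly when $2<s<4$*. Since $s<d/2$, this first happens in dimension five.

### 4.3 Other noise laws and penalties

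One might hope to improve (4) with non-Gaussian or anisotropic noise, or by also penalizing the model's norm. Call $\hat f\in\mathcal F_s$ a *penalized fit* if it maximizes $\hat Q\log f$ among all $f$ with $\|f-1\|_{\mathcal B}\le\|\hat f-1\|_{\mathcal B}$. This covers (2). It also covers every maximizer over $\mathcal F_s$ of $\hat Q\log f-\lambda\|f-1\|_{\mathcal B}^\nu$, with $\lambda\ge0$ chosen from the data. For $\nu=1,2$, these are $l_1$ and $l_2$ penalties on the level amplitudes.

**Theorem 3.** *Let $K$ be any probability law on $\mathbb T^d$, possibly chosen from the data, and let $r\ge n$. Every procedure that returns a penalized fit has risk $\gtrsim n^{-\gamma}$. Without noise, every such procedure has risk $\gtrsim n^{-s/d}$.*

Isotropic Gaussian noise is therefore rate-optimal among all additive noise laws. For $s<4$, it beats these penalties by a polynomial factor.

For $s>2$, the rate (4) remains slower than the minimax rate. The obstacle is that $K$ is nonnegative. Indeed, for $r=\infty$ the proof of Theorem 1 also applies to the signed "twicing" kernel $2K_h-K_{\sqrt2h}$ (Stuetzle & Mittal, 1979). Its bias on $\mathcal F_s$ is $O(h^{\min(s,4)})$, which gives the minimax rate up to $s=4$.

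### 4.4 Choosing the noise

**Intensity.** Rothfuss et al. (2019) assume $nh^d\to\infty$. This is exactly the condition under which $w_n(h)=o(n^{-s/d})$, that is, under which noise reduces over-fitting. For $2<s<4$, the optimal schedule is
$$h_n\asymp n^{-1/(d+8-2s)}.$$
The rule of thumb $n^{-1/(d+4)}$ gives only the kernel rate. The faster schedule $n^{-1/(d+1)}$, which they propose heuristically, is optimal at $s=7/2$.

**Number of perturbed samples.** Attaining (4) requires $r\gtrsim n^{\gamma d/s}$, and this many samples suffice. For $s<4$, the number is superlinear in $n$. A bounded number of noisy copies per observation never improves on $n^{-s/d}$.

**Variables to perturb.** Classical noise injection perturbs only the inputs. The next result gives the cost of leaving some coordinates clean.

**Theorem 4.** *Leave $m$ coordinates unperturbed, $0\le m<d$, and add independent $\mathcal N(0,h^2)$ noise to the others. If $m<2s$, Theorem 2 holds unchanged. If $m>2s$, it holds with $w_n(h)$ replaced by $(n\bar h^{\,d-m})^{-s/m}$.*

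Hence input noise alone suffices if $d_y<2s$, and response noise alone suffices if $d_x<2s$. For $2<s<4$ and $m>2s$, the best exponent drops to $4s/(sd+(4-s)m)$. We do not determine the exact order at $m=2s$.

## 5 Comparison of Rates

Table 1 evaluates the exponents at $s=3$ in the dimensions of the five data sets of Rothfuss et al. (2019). The entries come from the formulas above and are not measurements.

| | $d=8$ | $d=9$ | $d=10$ | $d=14$ | $d=15$ |
|---|---|---|---|---|---|
| Gaussian KDE | 0.333 | 0.308 | 0.286 | 0.222 | 0.211 |
| MLE, or best norm penalty | 0.375 | 0.333 | 0.300 | 0.214 | 0.200 |
| Noise regularization | **0.400** | **0.364** | **0.333** | **0.250** | **0.235** |
| Minimax limit | 0.429 | 0.400 | 0.375 | 0.300 | 0.286 |

*Table 1: Exponent of $1/n$ in the squared error on $\mathcal F_3$ (higher is better).*

## 6 Conclusion

Projecting a kernel estimate onto a large model can be polynomially more accurate than using either alone. On Besov balls this happens between two and four derivatives, and no additive noise law extends the range. Our analysis assumes global optimization and densities on a torus that are bounded above and below. The upper bound covers every such model satisfying (3). The lower bounds concern $\mathcal F_s$ with the stated norm, and particular models, including neural architectures, may do better.

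## A Proof of the Model-Agnostic Bound

Write $Q=K*P$. Fix $f^*\in\mathcal F$ and put $\ell_f=\log(f/f^*)$. Let $K$ be deterministic and $b=\|K*(\rho p)-\rho p\|_2$. Since $\hat Q\ell_{\hat f}\ge0$,
$$\mathrm{KL}(\hat f)-\mathrm{KL}(f^*)=-P\ell_{\hat f}\le(\hat Q-Q)\ell_{\hat f}+b\|\ell_{\hat f}\|_2.$$
By (1), $\|\ell_{\hat f}\|_2^2\lesssim\mathrm{KL}(\hat f)+\mathrm{KL}(f^*)$. For a small enough constant $\eta>0$, the inequality $b\|\ell\|_2\le\eta\|\ell\|_2^2+b^2/(4\eta)$ therefore gives
$$\mathbb E\,\mathrm{KL}(\hat f)\le2\,\mathrm{KL}(f^*)+C(b^2+\Phi),\qquad\Phi=\mathbb E\sup_{f\in\mathcal F}\big\{(\hat Q-Q)\ell_f-\eta\|\ell_f\|_2^2\big\}.\tag{5}$$

**Proof of Theorem 1.** It remains to bound $\Phi$. The class $\{\ell_f\}$ is uniformly bounded and contains $2^{-j}$-nets $\mathcal G_j$ with $\log|\mathcal G_j|\lesssim2^{jd/s}$. Let $\ell^{(j)}$ be a point of $\mathcal G_j$ nearest to $\ell$. Choose $j_0\ge0$ with $2^{-j_0}\asymp n^{-s/(2s+d)}$, and let $j_1\ge j_0$ be minimal with $2^{-j_1}\le\bar h^s$. Decompose
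$$\ell=\ell^{(j_0)}+\sum_{j_0<j\le j_1}(\ell^{(j)}-\ell^{(j-1)})+(\ell-\ell^{(j_1)}).$$
We have $(\bar Q-Q)\ell=(P_n-P)K\ell$, where $K\ell=\int\ell(\cdot+\xi)\,dK(\xi)$. This operator contracts $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

For the first term, take a small constant $t\le\eta/(2A^2)$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{tn(\bar Q-Q)\ell}\le e^{nt^2A^2\|\ell\|_2^2}$. By Jensen's inequality,
$$\mathbb E\max_{\ell\in\mathcal G_{j_0}}\big\{(\bar Q-Q)\ell-\tfrac\eta2\|\ell\|_2^2\big\}\le\frac{\log|\mathcal G_{j_0}|}{tn}\lesssim n^{-2s/(2s+d)}.$$
Moreover, $\frac12\|\ell^{(j_0)}\|_2^2\le\|\ell\|_2^2+4^{-j_0}$.

By Hoeffding's maximal inequality, the second term contributes at most
$$C\sum_{j_0<j\le j_1}2^{-j}\sqrt{2^{jd/s}/n}\lesssim w_n(h).$$

The third term contributes at most $\bar h^s$ times the expected total variation norm of $\bar Q-Q$. That norm is at most $2$, and for $h>0$ its expectation is at most $\|K_h\|_2/\sqrt n\lesssim(nh^d)^{-1/2}$. The contribution is again $\lesssim w_n(h)$.

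Finally, condition on the data and chain from $j=0$ down to $2^{-j}\asymp r^{-s/d}$, bounding the remainder by its supremum norm. For any noise law, this gives
$$\mathbb E\sup_f(\hat Q-\bar Q)\ell_f\lesssim r^{-s/d}.\tag{6}$$
Adding these bounds in (5) proves the theorem. $\square$

## B The Model and the Test Functions

From now on $\rho=1$. For a vector $\mathbf M=(M_1,\dots,M_d)$ and a signed measure $\mu$, let $[\mu]_{\mathbf M}$ be the $l_2$ norm of the Fourier coefficients of $\mu$ in the box $|k_i|\le M_i$. A scalar $M$ stands for $(M,\dots,M)$. If $u$ has its frequencies in this box, then $|\mu u|\le[\mu]_{\mathbf M}\|u\|_2$.

Let the $M_i$ be powers of two and $V=\prod_iM_i$. The Fejér bump
$$F(z)=\prod_i\Big(\frac{\sin\pi M_iz_i}{M_i\sin\pi z_i}\Big)^2$$
has Fourier coefficients $V^{-1}\prod_i(1-|k_i|/M_i)_+$. Let $F_\zeta$ be its translates by the $V$ points of the grid with spacings $1/M_i$. Then $\sum_\zeta F_\zeta=1$ and $\max_\zeta F_\zeta\ge(2/\pi)^{2d}$ everywhere. Also,
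$$4^{-d}V^{-1}\sum_\zeta c_\zeta^2\le\Big\|\sum_\zeta c_\zeta F_\zeta\Big\|_2^2\le V^{-1}\sum_\zeta c_\zeta^2.\tag{7}$$
The upper bound is Jensen's inequality. The lower bound follows from Parseval's identity on keeping only $-M_i/2<k_i\le M_i/2$.

**Lemma 1.**

*(a) The set $\mathcal F_s$ is compact, satisfies (3) and is stable under convolution with probability laws. The infimum defining $\|f-1\|_{\mathcal B}$ is attained.*

*(b) Let $K$ have independent $\mathcal N(0,h_i^2)$ coordinates, with $h=\max_ih_i\le1$. Then $\sup_{p\in\mathcal F_s}\|K*p-p\|_2\asymp h^{\min(s,2)}$.*

*(c) Every estimator satisfies $\sup_{p\in\mathcal F_s}\mathbb E\|\hat f-p\|_2^2\gtrsim n^{-2s/(2s+d)}$.*

**Proof.** Write $a_j=2^{js}\|g_j\|_\infty$.

(a) Each level ranges over a bounded finite-dimensional set, and the tails are uniformly small. A diagonal argument and Fatou's lemma give compactness and attainment. Convolution preserves $T^0_{2^j}$ and does not increase $a_j$. For (3), take $2^{-Js}\asymp\delta$, discard the levels above $J$, and cover level $j\le J$ to precision $2^{j-J}2^{-Js}$. The logarithm of the number of points is $\lesssim\sum_{j\le J}2^{jd}(1+J-j)\lesssim\delta^{-d/s}$.

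(b) Frequencies with $|k|_\infty>2^{l-1}$ occur only at levels $j\ge l$. By Young's inequality and $\nu\le2$,
$$\|p-1\|_{H^s}^2\lesssim\sum_l\Big(\sum_{j\ge l}2^{-(j-l)s}a_j\Big)^2\lesssim1.$$
The Fourier multiplier of $p\mapsto p-K*p$ is $\lesssim(h|k|)^{\min(s,2)}$, which gives the upper bound. For the lower bound, take $p=1+LM^{-s}\cos(2\pi M\sum_iz_i)$, with $M=1$ if $s\ge2$ and a power of two $M\asymp1/h$ otherwise.

(c) Take a power of two $M\asymp n^{1/(2s+d)}$. For signs $\sigma_\zeta$, the density
$$p_\sigma=1+L(4M)^{-s}\cos(4\pi Mz_d)\sum_\zeta\sigma_\zeta F_\zeta$$
lies in $\mathcal F_s$. The cosine factor halves squared norms, so by (7), $\|p_\sigma-p_{\sigma'}\|_2^2$ is of order $M^{-2s-d}$ times the Hamming distance. By (1), the sample laws at neighbouring sign vectors have bounded KL divergence. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives worst-case expected Hamming error $\gtrsim M^d$ for every estimator of $\sigma$. Apply it to the sign vector whose density is nearest to $\hat f$. $\square$

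Let $\Psi_{\mathbf M}$ consist of the functions $\psi=\sum_\zeta F_\zeta(z)\cos(4\pi M_dz_d+\theta_\zeta)$ with arbitrary phases. They satisfy $\|\psi\|_\infty\le1$, and their frequencies satisfy $|k_i|\le3M_i$ and $|k_d|\ge2$. We measure the roughness of $\mu$ by
$$\Gamma_{\mathbf M}(\mu)=\max_{\psi\in\Psi_{\mathbf M}}\mu\psi=\sum_\zeta\big|\mu(F_\zeta e^{4\pi\mathrm iM_dz_d})\big|.$$

**Lemma 2.** *Let $\mu$ be a probability law with $[\mu]_{\mathbf M}\le\Lambda$, and let $\mu_{n'}$ be the empirical measure of $n'\ge V$ independent draws. With probability at least $15/16$,*
$$\Gamma_{\mathbf M}(\mu_{n'})\ge(c\sqrt V-4)/\sqrt{n'},\qquad c=c(\Lambda,d)>0.$$

**Proof.** Put $t_\zeta=V\mu F_\zeta^2$, and let $\mathrm{av}$ denote the average over $\zeta$. Then $(2/\pi)^{4d}\le\mathrm{av}\,t_\zeta\le1$. Duality and (7) give $\mathrm{av}\,t_\zeta^2\le V\sum_\zeta(\mu F_\zeta)^2\le\Lambda^2$. By Cauchy–Schwarz,
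$$\mathrm{av}\frac{t_\zeta}{\sqrt{1+t_\zeta}}\ge\frac{(\mathrm{av}\,t_\zeta)^2}{\mathrm{av}(t_\zeta+t_\zeta^2)}\ge\frac{(2/\pi)^{8d}}{1+\Lambda^2}.$$

The variable $S_\zeta=n'\mu_{n'}(F_\zeta e^{4\pi\mathrm iM_dz_d})$ is a sum of i.i.d. terms of modulus at most one. Hence $\tau=\mathbb E|S_\zeta|^2\ge n't_\zeta/V$ and $\mathbb E|S_\zeta|^4\lesssim\tau^2+\tau$. Hölder's inequality and $n'\ge V$ yield
$$\mathbb E|S_\zeta|\gtrsim\frac\tau{\sqrt{1+\tau}}\ge\sqrt{\frac{n'}V}\,\frac{t_\zeta}{\sqrt{1+t_\zeta}}.$$
Summing gives $\mathbb E\Gamma_{\mathbf M}(\mu_{n'})\ge c\sqrt{V/n'}$. Changing one draw changes $\Gamma_{\mathbf M}$ by at most $2/n'$, so its variance is at most $1/n'$. Chebyshev's inequality completes the proof. $\square$

## C Lower Bound Proofs

We place a faint oscillation in the true density. A fit that retains it spends a fixed share of its norm for very little likelihood. This can be optimal only if $\hat Q$ offers no larger gain at any other scale.

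Let $\alpha=L/(d+1)$, and fix an integer $i_0\ge0$ with $\sum_{i>i_0}2^{-is}\le\alpha/8$. For $N=2^J\ge2$, put $\epsilon=N^{-s}$, $N'=2^{i_0}N$ and
$$p_0=1+\alpha\cos(2\pi z_d)+\alpha\sum_{i<d}\cos\big(2\pi(z_i+z_d)\big),\qquad p=p_0+\alpha\epsilon\cos(2\pi Nz_d).\tag{8}$$
Since $z_d$ is a response coordinate, $p_0,p\in\mathcal F_s$. Below, $|\xi_i|$ denotes distance to the nearest integer.

**Lemma 3.** *Let $p$ be given by (8), let $K$ and $\hat Q$ be probability laws, and let $\hat f$ be a penalized fit to $\hat Q$. Suppose that*
$$\|\hat f-p\|_2\le\alpha\epsilon/4,\qquad[\hat Q-Q]_{2N'}\le C_0\epsilon.\tag{9}$$
*Then, with constants also depending on $C_0$, for all powers of two $M_1,\dots,M_d\le M$,*
$$\int|\xi|^2dK\lesssim\epsilon,\qquad\Gamma_{\mathbf M}(\hat Q)\lesssim\epsilon+M^s\epsilon^2.$$

**Proof.** Define $D_M=\sup\{\hat Q(u/\hat f):u\in T^0_M,\ \|u\|_\infty\le1\}$. It is nondecreasing in $M$ and at most $2$. Take an optimal representation $\hat f=1+\sum_jg_j$, with amplitudes $a_j\le1/2$.

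*Step 1: comparing scales.* Integrate $\hat f-p$ against $\cos(2\pi Nz_d)$. Levels below $J$ do not contribute, so (9) gives $\sum_{i\ge0}2^{-is}a_{J+i}\ge\alpha/4$. Hence some $j\in[J,J+i_0]$ has $a_j\ge\alpha/(8i_0+8)$.

Let $l\ne j$, $u\in T^0_{2^l}$ with $\|u\|_\infty\le1$, and $0<\tau<1$. Replace $g_j$ by $(1-\tau)g_j$, and $g_l$ by $g_l+\frac12\tau a_j^22^{-ls}u$. The first change lowers $\sum_ia_i^\nu$ by at least $\tau a_j^2$, and the second raises it by at most $\tau a_j^2$. The norm does not increase, so neither does the likelihood. Differentiating at $\tau=0$ gives
$$\tfrac12a_j^22^{-ls}\hat Q(u/\hat f)\le\hat Q(g_j/\hat f)\le a_j2^{-js}D_{2^j}.$$
Thus, for every power of two $M$, the case $M=2^j$ being immediate,
$$D_M\lesssim M^s\epsilon D_{N'}.\tag{10}$$

*Step 2: replacing $\hat f$ by $p_0$.* Let $v=1+\sum_{i\le J}g_i-p\in T_N$. Then $\|\hat f-p-v\|_\infty\le\epsilon/2$, $\|v\|_2\le\epsilon$ and $\|v\|_\infty\le1$. The density of $Q$ is at most $3/2$, so
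$$\hat Qv^2\le\tfrac32\epsilon^2+C_0\epsilon\|v^2\|_2\lesssim\epsilon^2.$$
It follows that $\hat Q|\hat f-p|\lesssim\epsilon$, and therefore
$$\hat Q\big|1/\hat f-1/p_0\big|\lesssim\epsilon.\tag{11}$$

The polynomial $\chi=\sum_{i=0}^N(1-p_0)^i\in T_N$ is uniformly within $2^{-N}\lesssim\epsilon$ of $1/p_0$. For $u\in T^0_{N'}$ with $\|u\|_\infty\le1$, apply (9) to $u\chi\in T_{2N'}$. Together with (11), this gives $\hat Q(u/\hat f)=Q(u/p_0)+O(\epsilon)$. The density of $Q$ is $p_0+\beta+O(\epsilon)$, where $\beta=K*p_0-p_0\in T^0_1$. Since $\int u=0$,
$$\hat Q(u/\hat f)=\int\beta u/p_0+O(\epsilon).\tag{12}$$

*Step 3: the noise is small.* By (10), $D_1\lesssim\epsilon$. If $\beta\ne0$, insert $u=\beta/\|\beta\|_\infty$ in (12). All norms on $T_1$ are equivalent, so $\|\beta\|_\infty\lesssim\epsilon$. The Fourier coefficients of $\beta$ now give
$$\int\big(1-\cos(2\pi k\cdot\xi)\big)\,dK\lesssim\epsilon\qquad\text{for }k=e_d\text{ and }k=e_i+e_d,\ i<d.$$
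The inequality $1-\cos2\pi t\ge8|t|^2$ and the triangle inequality on $\mathbb T$ yield the first claim.

*Step 4: $\hat Q$ is smooth.* Returning to (12), we obtain $D_{N'}\lesssim\epsilon$. By (10), $D_M\lesssim M^s\epsilon^2$. For $\psi\in\Psi_{\mathbf M}$, all frequencies of $p_0\psi$ have $k_d\ne0$, so $p_0\psi\in T^0_{4M}$. By (11),
$$\hat Q\psi=\hat Q(p_0\psi/\hat f)+O(\epsilon)\le\tfrac32D_{4M}+O(\epsilon).\qquad\square$$

**Choice of $N$.** Fix a procedure as in Theorem 3, and let $R=\sup_{p\in\mathcal F_s}\mathbb E\|\hat f-p\|_2^2$. By (1), this is equivalent to its risk. All claimed lower bounds are at most a constant, so we may assume that $R$ is below any given small constant.

By Lemma 1(c), there is a constant $C_1\ge160/\alpha^2$ with $C_1R\ge n^{-2s/(2s+d)}$. Let $N$ be the largest power of two with $\epsilon^2=N^{-2s}\ge C_1R$. Then
$$\epsilon^2\asymp R,\qquad N^d/n\le\epsilon^2.\tag{13}$$
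Draw the data from (8). Even for data-dependent $K$, we have $[\bar Q-Q]_{2N'}\le[P_n-P]_{2N'}$. Since $r\ge n$, it follows that $\mathbb E[\hat Q-Q]_{2N'}^2\lesssim N^d/n$. By Markov's inequality, for a suitable constant $C_0$, the event $E$ on which (9) holds has probability at least $0.8$.

For $h_1,\dots,h_d\in[0,1]$, define
$$v_M^2=\frac1n\prod_i\min(M,1/h_i),\qquad W_M=M^{-s}\min(1,v_M).$$

**Proposition 1.** *Suppose that $\int|\xi_i|\,dK\le h_i$ on $E$, for deterministic $h_i$. Then $R\gtrsim W_M$ for every power of two $M$.*

**Proof.** For $M\le N$, (13) gives $W_M\le n^{-1/2}N^{d/2-s}\le\epsilon^2$.

Let $M>N$, and let $c_*$ be a small constant. Since $\epsilon$ is small, Lemma 3 allows us to replace $h_i$ by $\min(h_i,c_*)$, which can only increase $W_M$. Let $M_i$ be the largest power of two not exceeding $\min(M,c_*/h_i)$. Halve entries larger than one, one at a time, until $V\le n$. Then $\sqrt{V/n}\gtrsim\min(1,v_M)$.

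Let $\psi\in\Psi_{\mathbf M}$ maximize $P_n\psi$. By Lemma 2 with $\Lambda=3/2$, Markov's inequality and Chebyshev's inequality respectively, each of the following has probability at least $15/16$:
$$P_n\psi\ge\frac{c\sqrt V-4}{\sqrt n},\qquad[P_n-P]_{3\mathbf M}\le4\sqrt{\frac{7^dV}n},\qquad\hat Q\psi\ge\bar Q\psi-\frac4{\sqrt r}.$$
Choose an outcome in $E$ for which all three hold.

The function $\psi_\xi=\psi(\cdot+\xi)-\psi$ satisfies $\|\psi_\xi\|_2\le6\pi\sum_iM_i|\xi_i|$. It is orthogonal to $p_0$, so $|P\psi_\xi|\le2\epsilon$. Hence
$$|\bar Q\psi-P_n\psi|=\Big|\int P_n\psi_\xi\,dK\Big|\le2\epsilon+24\pi dc_*\sqrt{7^dV/n}.$$
Fix $c_*$ so that the last term is at most $\frac c2\sqrt{V/n}$. Since $r^{-1/2}\le n^{-1/2}\le\epsilon$, Lemma 3 gives
$$\sqrt{V/n}\lesssim\hat Q\psi+\epsilon+(\text{a constant})\cdot\epsilon\lesssim\epsilon+M^s\epsilon^2\le2M^s\epsilon^2.$$
Thus $W_M\lesssim\epsilon^2\asymp R$. $\square$

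We next evaluate $W_M$ when $m$ of the $h_i$ vanish and the others equal $h$. Replacing $h$ by $\bar h$ does not change $\min(1,v_M)$. Up to $M=1/\bar h$, the quantity $W_M$ grows like $M^{d/2-s}$. It is then proportional to $M^{m/2-s}$ until $v_M=1$, which for $m>0$ happens at $M=(n\bar h^{d-m})^{1/m}$. Afterwards it equals $M^{-s}$. Over powers of two, therefore,
$$\max_MW_M\asymp\sum_MW_M\asymp W:=\begin{cases}w_n(h),&m<2s,\\(n\bar h^{\,d-m})^{-s/m},&m>2s.\end{cases}\tag{14}$$
In both cases $W\ge w_n(h)$.

**Proof of Theorem 3.** For $s\le2$, use Lemma 1(c). Otherwise, Lemma 3 shows that Proposition 1 applies with all $h_i$ equal to $h=C\sqrt\epsilon$. Then (14) gives $R\gtrsim w_n(h)$, and (13) gives $R\gtrsim h^4$. Hence
$$R\gtrsim\inf_{0\le h\le1}\{h^4+w_n(h)\}\asymp n^{-\gamma}.$$
Without noise, take $h_i=0$ to get $R\gtrsim w_n(0)=n^{-s/d}$ for every $s$. $\square$

## D Proof of the Exact Rates

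**Proof of Theorems 2 and 4.** Theorem 2 is the case $m=0$. With $W$ from (14), set
$$S=n^{-2s/(2s+d)}+W+r^{-s/d}.$$
Comparing $h$ with $n^{-1/(2s+d)}$ shows that $n^{-2s/(2s+d)}\le\max\{h^{2s},w_n(h)\}$. It thus suffices to prove $R\asymp h^{2\min(s,2)}+S$. Put $\mu=\bar Q-Q$. Summing the squared Fourier coefficients of the Gaussian gives
$$\mathbb E[\mu]_M^2\lesssim v_M^2.\tag{15}$$

*Upper bound.* Let $G,G'\in T_M$ be bounded by $1/2$. The $i$-th term in the power series of $\log(1+G)-\log(1+G')$ lies in $T_{iM}$ and has modulus at most $2^{1-i}|G-G'|$. Hence
$$\Big|\mu\log\frac{1+G}{1+G'}\Big|\le\min\big\{Y_M\|G-G'\|_2,\ 4\|G-G'\|_\infty\big\},\qquad Y_M=\sum_{i\ge1}2^{1-i}[\mu]_{iM}.\tag{16}$$
By (15) and $v_{iM}\le i^{d/2}v_M$, we have $\mathbb EY_M^2\lesssim v_M^2$.

Let $f_j$ be an optimal representation of $f\in\mathcal F_s$ truncated after level $j$, and choose $l\ge0$ with $2^l\asymp n^{1/(2s+d)}$. Applying (16) to successive truncations gives
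$$\mathbb E\sup_f|\mu\log(f/f_l)|\lesssim\sum_{j>l}W_{2^j}\lesssim W.$$
One more application gives
$$|\mu\log(f_l/f_l^*)|\le Y_{2^l}\big(\|f-f^*\|_2+2^{-ls}\big)\le\eta\|\ell_f\|_2^2+CY_{2^l}^2+2^{-2ls}.$$
Since $v_{2^l}^2\le2^{ld}/n$, these bounds and (6) show that $\Phi\lesssim S$ for every $f^*\in\mathcal F_s$. Taking $f^*=p$ in (5) and using Lemma 1(b), we obtain $R\lesssim h^{2\min(s,2)}+S$.

*Lower bound by $S$.* Lemma 1(c) and Proposition 1 account for the first two terms of $S$. For finite $r$, let $M$ be the largest power of two with $M^d\le r$. Then $M\ge N$ by (13). If $v_M\ge1$, we have $r^{-s/d}\le W_M\lesssim R$.

If $v_M<1$, (15) shows that $[\bar Q]_M$ is bounded by a constant with probability at least $15/16$. Apply Lemma 2 to $\bar Q$, conditionally on the data. For some outcome in $E$, we obtain $\Gamma_M(\hat Q)\ge c'-4/\sqrt r$ with a constant $c'>0$. Lemma 3 then gives $1\lesssim\epsilon+M^s\epsilon^2\le2M^s\epsilon^2$, so again $R\gtrsim r^{-s/d}$. Thus $R\gtrsim S$.

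*Lower bound by the smoothing bias.* For any $p\in\mathcal F_s$, the density $q=K*p$ of $Q$ belongs to $\mathcal F_s$. Take $f^*=q$. Since $\hat Q\ell_{\hat f}\ge0$,
$$Q\log(q/\hat f)\le(\hat Q-Q)\ell_{\hat f}.$$
By (1), the left side is of order $\|\ell_{\hat f}\|_2^2\asymp\|\hat f-q\|_2^2$. For $\eta$ small enough, this implies $\mathbb E\|\hat f-q\|_2^2\lesssim\Phi\lesssim S$. The triangle inequality gives $\|q-p\|_2^2\lesssim S+R\lesssim R$. Taking the supremum over $p$ and using Lemma 1(b) yields $R\gtrsim h^{2\min(s,2)}$. $\square$
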